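\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setenumerate[0]{label=\textnormal{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Identifying a Vasicek model from two rates]{Two rates identify the drift of a generic 2-connected Vasicek model with independent non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Vasicek model, unobserved interest rates, identifiability, non-Gaussian noise, consistency, limiting distribution}
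\subjclass[2020]{62M09, 91G30, 60G10, 93B30}

\begin{abstract}
Multivariate Vasicek models are usually fitted as if all interacting rates were observed and the memory of the noise were known. We drop both assumptions. The mean-reversion matrix is symmetric and positive definite. The noise components are independent and stay non-Gaussian under nonzero constant-coefficient differential operators, and their laws are otherwise arbitrary. We prove that if the interaction graph is 2-connected, then for almost every choice of the entries the joint law of any two rates, as processes in continuous time, determines the number of rates and the whole matrix. Uniqueness holds among all models with no more rates, up to the order and the signs of the unobserved ones. For connected graphs on at least four vertices, this holds for every pair only if the graph is 2-connected. For integrable noise with stationary ergodic increments, under a slightly stronger non-Gaussianity condition, we construct a strongly consistent estimator of a matrix of known size from one path of two rates. For L\'evy noise it is asymptotically normal at the rate $\sqrt T$, and the size can be estimated consistently given an upper bound.
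\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}
Interest rates influence each other across markets, and a data set contains only a few of the rates involved. The standard linear description of such a system goes back to Vasicek \cite{Vas} and, for several rates, to Langetieg \cite{Lan}. Their Brownian noise has since been replaced by fractional Brownian motions \cite{CR} and Hermite processes \cite{NT}. Building on \cite{VVITT}, Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari \cite{ILRSV} allowed a general noise with stationary increments in
\begin{equation}\label{eq:model}
dr_t=\Theta(b-r_t)\,dt+\sigma\,dX_t,\qquad r_t\in\R^d.
\end{equation}
Their estimator of $\Theta$ requires all $d$ rates to be observed and the covariance of $X$ to be known on an interval. They apply it to the Euribor and the Federal Funds rate, and read the off-diagonal entry as an interaction between the two.

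The same co-movement could, however, be produced by rates that are missing from the data, and an apparent mean reversion could be memory in the noise. Two known facts suggest that these explanations cannot be told apart. A stationary scalar process solves \eqref{eq:model} for every positive $\Theta$ if the noise is chosen suitably \cite{Vii}. Moreover, unobserved factors with Brownian noise can be rotated without any effect on the data \cite{DS}.

The closest positive result that we know is due to Geiger et al.\ \cite{Gei}. They consider a vector autoregression with i.i.d.\ non-Gaussian noise and at most as many hidden as observed components. They identify the observed block of the transition matrix and, up to scale, the direct effects of the hidden confounders on the observed components. Hayden, Yuan and Gon\c calves \cite{HYG} recover the transfer functions between measured variables under a minimum-phase condition. Hidden parts of a network are reconstructed in \cite{SEKZ,Tyl} under restrictions on their structure. Individual drift coefficients are identified in \cite{VS} for Brownian noise and a known graph.

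We show that two observed rates can determine the entire system, however many rates are hidden and whatever the memory of the noise. It suffices that the noise components are independent and non-Gaussian in the sense of Assumption \ref{ass:main}, and that $\Theta$ satisfies an explicit algebraic condition. Then no smaller model gives the same law to the two rates, and any model of the same size that does has the same matrix, up to the order and the signs of the hidden rates (Theorem \ref{thm:ident}). The graph need not be known, and no moments or stationarity are needed. The algebraic condition holds for almost every matrix on a 2-connected graph, whereas a hidden cut vertex that separates some rates from the observed ones destroys identifiability (Theorem \ref{thm:graph}). Thus two rates on a ring or a grid generically reveal interactions arbitrarily far away. Under ergodicity and the other conditions of Assumption \ref{ass:est}, the matrix can be estimated from one path (Theorem \ref{thm:est}).

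The probabilistic step of the proof is the finite-difference method of Darmois and Skitovich, as used by Kagan, Linnik and Rao \cite[Chapter 10]{KLR}. Their theorem is also the main tool of \cite{Gei}. With unknown memory the method yields little: it gives the effect of each noise component on the observations only up to an arbitrary filter. The new steps show that this information still determines $\Theta$, and find the graphs for which it does. We borrow coprimeness conditions and cross-filtering from blind channel identification \cite{XLTK}. Our estimator is related to the method of \cite{ComR} for static mixtures. Conditions on disjoint paths appear in \cite{HGB} for networks with known inputs and a known graph.

Section \ref{sec:main} contains the statements, the estimator and examples. All theorems are proved in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}
Consider \eqref{eq:model} for $t\ge0$. Unless stated otherwise, $\Theta$ is symmetric and positive definite. The matrix $\sigma$ is diagonal with positive entries $\sigma_k$, the noise $X$ is c\`adl\`ag with independent components, and $r_0$ is any random vector. We observe only
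\[
y_t=Cr_t,\qquad C=(I_m\ \ 0),\qquad 2\le m\le d.
\]
The indices $1,\dots,m$ are called \emph{observed} and the others \emph{hidden}. The main case is $m=2$.

Hidden rates have no labels and no preferred signs. We therefore call $\Theta'$ \emph{equivalent} to $\Theta$ if $\Theta'=N^\top\Theta N$ for a signed permutation matrix $N$ that fixes $e_1,\dots,e_m$. The equivalence class is denoted by $[\Theta]$.

The \emph{interaction graph} has vertices $1,\dots,d$ and an edge between $j\ne k$ whenever $\Theta_{jk}\neq0$. The \emph{depth} $\delta_k$ is the length of a shortest path from $k$ to an observed vertex. For a nonsymmetric matrix, a path may step from $k$ to $j$ when $\Theta_{jk}\ne0$. We write
\[
\chi(s)=\det(sI+\Theta),\qquad P(s)=C\adj(sI+\Theta)=\big(p_1(s),\dots,p_d(s)\big),
\]
so that each $p_k$ is a vector of $m$ polynomials. Objects belonging to a second model carry a prime.

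Let $\partial$ denote differentiation in time, and let $\xi_k=\sigma_k\partial X_k$ in the sense of distributions. Thus $\xi_k(\phi)=\sigma_k\int\phi\,dX_k$ for a test function $\phi$. Constants count as Gaussian variables. Fix an open interval $\mathcal I\subset(0,\infty)$. The following assumption concerns a single index $k$.

\begin{ass}\label{ass:main}
$ $
\begin{enumerate}
\item For every nonzero real polynomial $\pi$ there is $\phi\in C_c^\infty(\mathcal I)$ such that $\xi_k(\pi(-\partial)\phi)$ is not Gaussian.
\item We have $p_k(s)\neq0$ for all $s\in\mathbb C$.
\item We have $\delta_k<\infty$ and $C\Theta^{\delta_k}e_k\ne0$.
\end{enumerate}
\end{ass}

The first part is the only condition on the law of $X_k$. For square-integrable noise with stationary increments and fading memory, and for $\mathcal I=(0,\infty)$, it says exactly that $X_k$ is not a Gaussian process; see Section \ref{sec:ex}. The second part says that the entries of $p_k$ are coprime. The third says that the effects of $k$ along its shortest paths to the observed rates do not all cancel.

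Our first theorem concerns identification.

\begin{thm}\label{thm:ident}
Consider a second model \eqref{eq:model} with $d'$ rates, $m\le d'\le d$, and any noise with independent components. Suppose that $y$ and $y'$ have the same law on $\mathcal I$.
\begin{enumerate}
\item If Assumption \ref{ass:main} holds at every $k$, then $d'=d$ and $\Theta'$ is equivalent to $\Theta$.
\item Let $\rho\ge1$, and let Assumption \ref{ass:main} hold at every $k$ with $\delta_k\le\rho$. Then $d'=d$. After relabeling the hidden rates of the second model, $\Theta'=N^\top\Theta N$, where $N$ is orthogonal, fixes $e_1,\dots,e_m$, and satisfies $Ne_k=\pm e_k$ for $\delta_k\le\rho$.
\item Let $\Theta$ and $\Theta'$ be arbitrary real matrices, and let Assumption \ref{ass:main} hold at every $k$. Then $d'=d$. After relabeling, $\Theta'=N^{-1}\Theta N$, where $N$ fixes $e_1,\dots,e_m$ and
\[
Ne_k\in\operatorname{span}\{e_k,\Theta e_k,\dots,\Theta^{\delta_k-1}e_k\},\qquad k>m.
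\]
In particular, $N$ is diagonal if all depths are at most one.
\end{enumerate}
\end{thm}

Assumption \ref{ass:main} is not imposed on the second model. The restriction $d'\le d$ is needed because one can always add rates that interact with nothing. If both models satisfy the assumption at every index, the restriction can be dropped by exchanging their roles. By item (ii), conditions on the observed rates and their neighbors already determine the number of rates, all eigenvalues of $\Theta$, and the interactions between the observed rates.

The second theorem expresses the algebraic conditions in terms of the graph. For a graph $\G$, let $\mathcal P_\G$ be the set of positive definite matrices with interaction graph $\G$, with Lebesgue measure on the free entries. A hidden vertex is \emph{doubly linked} if it is joined to the observed vertices by two paths that have no other vertex in common. We call $X$ \emph{regular} if it is defined on $\R$, has stationary increments, and satisfies $X_0=0$ and $\E\sup_{0\le t\le1}\Vert X_t\Vert<\infty$. The stationary solution is then $b+U_t$, where $U_t=\int_{-\infty}^te^{-\Theta(t-u)}\sigma\,dX_u$.

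\begin{thm}\label{thm:graph}
Let $\G$ be connected.
\begin{enumerate}
\item If every hidden vertex is doubly linked, then almost every $\Theta\in\mathcal P_\G$ satisfies parts \textnormal{(ii)} and \textnormal{(iii)} of Assumption \ref{ass:main} at every $k$.
\item Suppose that some hidden vertex is neither doubly linked nor a leaf attached to an observed vertex. Then for almost every $\Theta\in\mathcal P_\G$ and every regular noise, there are uncountably many inequivalent positive definite $d\times d$ matrices that produce the same stationary process $y$ with suitable regular noises. These noises have independent components and satisfy Assumption \ref{ass:main}\textnormal{(i)} wherever $X$ does.
\item Let $d\ge4$. If $\G$ is 2-connected, then item \textnormal{(i)} applies to every choice of two observed rates. Otherwise item \textnormal{(ii)} applies to some choice.
\end{enumerate}
\end{thm}

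For a fixed observed set, this decides every connected graph except those whose only failures of double linkage are hidden leaves attached to observed vertices. We do not classify those graphs.

We turn to estimation, with $m=2$ and a continuous record of $y$ on $[0,T+1]$. Fix $\bar d\ge d$ and $\phi\in C_c^\infty(0,1)$, and put $J=4\bar d^{\,2}$. Let $\R_j[s]$ be the space of real polynomials of degree at most $j$, with the Euclidean norm of the coefficients. For $w=(f,g)^\top$ write $w^\perp=(g,-f)^\top$. Set
\[
Y_t(a)=\int_0^1y_{t+u}^\top\,a(-\partial)\phi(u)\,du,\qquad
\hat\Phi_T(a)=\frac1T\int_0^Te^{\mathrm iY_t(a)}dt,\qquad a\in\R_J[s]^2.
\]
Let $\Phi(a)$ be the value of $\E e^{\mathrm iY_0(a)}$ for the stationary solution.

For $2\le n\le\bar d$, a tuple $w=(w_1,\dots,w_n)$ of unit vectors in $\R_{n-1}[s]^2$ and a function $F$, define
\[
D(F,w)(a,q)=\prod_{|S|\text{ even}}F\Big(a+\sum_{k\in S}q_kw_k^\perp\Big)-\prod_{|S|\text{ odd}}F\Big(a+\sum_{k\in S}q_kw_k^\perp\Big).
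\]
Here $S$ runs over the subsets of $\{1,\dots,n\}$, $a$ over the unit ball of $\R_J[s]^2$, and each $q_k$ over the unit ball of $\R_{J-\bar d}[s]$. We write $\Vert D(F,w)\Vert$ for the $L^2$-norm over these balls. Let $\mathcal A\subset\R_J[s]^2$ be a ball containing all possible arguments of $F$, and put
\[
\eta_T=\Vert\hat\Phi_T-\Phi\Vert_{L^2(\mathcal A)}.
\]

\begin{definition}\label{def:est}
Let $\mathcal K_n$ be the set of positive definite $n\times n$ matrices $\Theta'$ for which no $p'_k$ vanishes identically. For $\Theta'\in\mathcal K_n$, put
\[
w(\Theta')=\big(p_k'/\Vert p_k'\Vert\big)_{k\le n},\qquad M_T(\Theta')=\Vert D(\hat\Phi_T,w(\Theta'))\Vert.
\]
The estimator $\hat\Theta_T$ is a measurable minimizer of $M_T$ over $\mathcal K_d$, or $I$ if there is no minimizer. Given $\varepsilon_T>0$, the estimator $\hat d_T$ is the smallest minimizer of $\inf_{\mathcal K_n}M_T+n\varepsilon_T$ over $2\le n\le\bar d$.
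\end{definition}

The function $M_T$ is constant on equivalence classes. When comparing $\hat\Theta_T$ with $\Theta$, we take a representative of $[\hat\Theta_T]$ nearest to $\Theta$.

\begin{ass}\label{ass:est}
$ $
\begin{enumerate}
\item The noise is regular and has ergodic increments.
\item For the chosen $\phi$, every $k$ and every nonzero real polynomial $\pi$, the variable $\xi_k(\pi(-\partial)\phi)$ is not Gaussian.
\item Parts \textnormal{(ii)} and \textnormal{(iii)} of Assumption \ref{ass:main} hold at every $k$.
\end{enumerate}
\end{ass}

\begin{thm}\label{thm:est}
Under Assumption \ref{ass:est}, the following hold as $T\to\infty$.
\begin{enumerate}
\item There are constants $c,K>0$, independent of $T$, such that $\Vert\hat\Theta_T-\Theta\Vert\le K\eta_T$ whenever $\eta_T\le c$. Almost surely, $\eta_T\to0$ and hence $\hat\Theta_T\to\Theta$.
\item If $\varepsilon_T\to0$ and $\eta_T/\varepsilon_T\to0$ in probability, then $\PR(\hat d_T=d)\to1$.
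\item If $l(T)\to\infty$ and $l(T)(\hat\Phi_T-\Phi)\xrightarrow{d}Z$ in $L^2(\mathcal A)$, then
\[
l(T)(\hat\Theta_T-\Theta)\xrightarrow{d}LZ,
\]
where $L$ is the bounded real-linear operator in \eqref{eq:L}.
\item If $X$ is a L\'evy process, then the hypothesis of item \textnormal{(iii)} holds with $l(T)=\sqrt T$ and a centered Gaussian $Z$.
\end{enumerate}
\end{thm}

Under the conditions of item (ii), the limit law is unchanged if $d$ is replaced by $\hat d_T$. For L\'evy noise one may take $\varepsilon_T=T^{-1/4}$.

\begin{remark}
The estimator uses no information on the law of the noise. It is meant to show what is statistically possible: the criterion involves $2^d$ values of $\hat\Phi_T$, and the constants depend on the model. We make no claim about sampling at a fixed step. The scales $\sigma_k$ cannot be separated from the unknown noise, and the hidden coordinates of $b$ do not affect the stationary process $y$.
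\end{remark}

\subsection{Examples and discussion}\label{sec:ex}
Let $g\neq0$ be a test function. If $X_k$ is a L\'evy process with jumps, then $\xi_k(g)$ has a nonzero L\'evy measure. If $X_k$ is a Hermite process of order at least two, then $\xi_k(g)$ is a nonzero element of the Wiener chaos of that order. In neither case is it Gaussian; for the second case see \cite[Chapter 5]{NP}. By Cram\'er's decomposition theorem, this remains so after any independent process is added. Hence Assumptions \ref{ass:main}(i) and \ref{ass:est}(ii) hold for every $\mathcal I$ and every $\phi\ne0$. This covers stable noise, and jumps combined with fractional Brownian motions of unknown Hurst indices.

Suppose next, as in \cite{ILRSV}, that $X$ is centered and square-integrable, has stationary increments, and that $\E[U_tU_0^\top]\to0$. Then the spectral measure $\mu_k$ of $\xi_k$ has no atoms. For $\pi\ne0$, the Fourier transforms of the functions $\pi(-\partial)\phi$, $\phi\in C_c^\infty(\R)$, span a dense subspace of $L^2(\mu_k)$. Indeed, a function orthogonal to all of them vanishes $\mu_k$-almost everywhere outside a finite set. If Assumption \ref{ass:main}(i) fails on $(0,\infty)$, then by stationarity every linear combination of increments of $X_k$ is an $L^2$-limit of Gaussian variables. So the assumption fails only when $X_k$ is a Gaussian process.

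For a small example, let two observed rates interact only through a hidden third one:
\[
\Theta=\begin{pmatrix}\theta_1&0&\beta_1\\0&\theta_2&\beta_2\\\beta_1&\beta_2&\theta_3\end{pmatrix},\qquad
p_3(s)=-\begin{pmatrix}\beta_1(s+\theta_2)\\\beta_2(s+\theta_1)\end{pmatrix}.
\]
Both $p_1$ and $p_2$ have the constant entry $\beta_1\beta_2$. The algebraic conditions therefore hold when $\beta_1\beta_2\ne0$ and $\theta_1\ne\theta_2$. With non-Gaussian noise as above, no bivariate model with independent noise components fits the two rates, and every trivariate model that fits has $\Theta'_{12}=0$.

Three simple examples explain the hypotheses of Theorem \ref{thm:ident}(i).
\begin{itemize}
\item One observed rate is not enough. It solves a scalar equation \eqref{eq:model} with any $\theta>0$ and the noise $y_t-y_0-\theta\int_0^t(b_1-y_u)\,du$.
\item Non-Gaussianity cannot be omitted. If $\sigma X$ is a standard Brownian motion, any rotation of the hidden rates gives another model for $y$.
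\item Symmetry is needed beyond depth one. If $\delta_k\ge2$, let $N$ send $e_k$ to $e_k-\alpha\Theta e_k$, with $\alpha>0$ small, and fix the other basis vectors. Passing to $N^{-1}\Theta N$ only multiplies $p_k$ by $1+\alpha s$, and an exponential smoothing of $X_k$ undoes this.
\end{itemize}

On the other hand, the Gaussian parts of the shocks may be correlated. Theorem \ref{thm:ident} remains true if, in either model, jointly Gaussian c\`adl\`ag processes independent of $X$ are added to the noise and to the observations. They only add a quadratic term to \eqref{eq:functional}, which the proof removes.

Finally, almost every nonsymmetric matrix has all depths at most one and satisfies the algebraic conditions. Indeed, the resultant of the first two entries of $p_k$ is a polynomial in $\Theta$, and it is nonzero by Theorem \ref{thm:graph}(i) for the complete graph. The proof of Theorem \ref{thm:ident}(iii) also applies to an autoregression $r_{t+1}=Ar_t+\xi_t$, with $\Theta=-A$ and the forward shift in place of $\partial$. For almost every $A$, two components thus determine all of $A$ among models of no larger size, up to the order and the scales of the hidden components. In contrast to \cite{Gei}, the number of hidden components is arbitrary and the noise may be serially dependent.

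\section{Proofs}\label{sec:proofs}
Section \ref{sec:lemmas} collects the lemmas, and the three theorems are then proved in order. Two nonzero vectors of polynomials are called \emph{parallel} if one is a rational function times the other. If $p$ has no complex zero, then every polynomial vector parallel to $p$ is a polynomial multiple of $p$. We write $\Delta_hF(a)=F(a+h)-F(a)$.

We repeatedly use the identities
\begin{equation}\label{eq:P}
P(s)(sI+\Theta)=\chi(s)C,\qquad \frac{P(s)}{\chi(s)}=\sum_{j\ge0}(-1)^js^{-j-1}C\Theta^j,
\end{equation}
the second one for large $|s|$. Since $C\Theta^je_k=0$ for $j<\delta_k$, we have
\begin{equation}\label{eq:deg}
\deg p_k\le d-1-\delta_k,
\end{equation}
with equality under Assumption \ref{ass:main}(iii). For observed $i$, the leading term of $p_i$ is $s^{d-1}e_i$.

\subsection{Auxiliary lemmas}\label{sec:lemmas}
Lemma \ref{lem:diff} prepares the finite-difference argument. Lemmas \ref{lem:col}--\ref{lem:lin} recover $\Theta$ from the directions of the $p_k$. Lemma \ref{lem:graph} is used for Theorem \ref{thm:graph}, and Lemma \ref{lem:D} for Theorem \ref{thm:est}.

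\begin{lemma}\label{lem:diff}
$ $
\begin{enumerate}
\item Let $p,w_1,\dots,w_n\in\R[s]^m$ be nonzero, with no $w_j$ parallel to $p$. There are $a_1,\dots,a_n\in\R[s]^m$ and a polynomial $\pi\ne0$ such that $a_j^\top w_j=0$ and $a_j^\top p=\pi$ for all $j$. If $m=2$ and all the given vectors have degree less than $d$, one can take $a_j=q_jw_j^\perp$ with $\deg q_j\le(n-1)(2d-2)$.
\item Let $\psi$ be the logarithm, near zero, of the characteristic function of a random variable. Suppose that $\Delta_t^nf(x)=0$ for some $n$ and all small $x,t$, where $f$ is $\psi$ or its continuous derivative. Then the variable is Gaussian.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), choose polynomial vectors $c_j$ with $c_j^\top w_j=0$ and $c_j^\top p\ne0$, taking $c_j=w_j^\perp$ if $m=2$. Put $a_j=c_j\prod_{i\ne j}c_i^\top p$.

For (ii), divide by $t^n$ and let $t\to0$. The $n$th distributional derivative of $f$ vanishes, so $\psi$ is a polynomial near zero. By Marcinkiewicz's theorem \cite[Section 1.4]{KLR}, a law whose characteristic function is the exponential of a polynomial near zero is Gaussian.
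\end{proof}

\begin{lemma}\label{lem:col}
Let $\Theta$ be a real matrix for which $p_1$ has no complex zero. Let $x\in\R^d$, and let $f,q$ be polynomials.
\begin{enumerate}
\item If $Px=0$, then $x=0$.
\item If $fI_m=PW$ for a constant matrix $W$ and $\deg f<d$, then $f=0$.
\item If $\deg q<\delta_k$ and $x=q(-\Theta)e_k$, then $Cx=0$ and $Px=qp_k$.
\item Let Assumption \ref{ass:main}\textnormal{(iii)} hold at $k$. If $Px=qp_k$ and $x_j=0$ whenever $\delta_j<\delta_k$, then $x$ is a multiple of $e_k$.
\item If parts \textnormal{(ii)} and \textnormal{(iii)} of Assumption \ref{ass:main} hold at all indices of depth at most $\delta_k$, then $p_k$ is parallel to no other column of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:P}, $\{x:Px=0\}=\bigcap_j\ker C\Theta^j$, and this space is invariant under $\Theta$. If it is nontrivial, there is a complex eigenvector $u$ with $\Theta u=\lambda u$ and $Cu=0$. The columns of $\adj(\Theta-\lambda I)$ are multiples of $u$ if the eigenspace is a line, and they vanish otherwise. Hence $P(-\lambda)=0$, a contradiction.

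(ii) By Jacobi's identity for the minors of an adjugate, every $2\times2$ minor of $P$ is divisible by $\chi$. By bilinearity, the same holds for the matrix with the two columns $PWe_i=fe_i$ and $p_1$. Its minor in the rows $i\ne j$ is $\pm f\,(p_1)_j$. Since $m\ge2$, every $j\le m$ occurs for some $i$. The entries of $p_1$ are coprime, so $\chi$ divides $f$. Thus $f=0$.

(iii) We have $C\Theta^je_k=0$ for $j<\delta_k$. By \eqref{eq:P}, $Cz=0$ implies $P(-\Theta)z=sPz$. Apply this repeatedly, starting from $z=e_k$.

(iv) By \eqref{eq:deg}, $\deg Px\le d-1-\delta_k=\deg p_k$. So $q$ is constant, and $x=qe_k$ by (i).

(v) If $p_l$ is parallel to $p_k$, then $p_l=qp_k$ for a nonzero polynomial $q$. By \eqref{eq:deg}, $\delta_l\le\delta_k$. Hence $p_l$ has no zero and $q$ is constant. Now (i) gives $e_l=qe_k$, so $l=k$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\Theta$ and $\Theta'$ be real matrices of sizes $d\ge d'\ge m$, and let $\rho\ge1$. Suppose that at each $k$ with $\delta_k\le\rho$, parts \textnormal{(ii)} and \textnormal{(iii)} of Assumption \ref{ass:main} hold and $p_k$ is parallel to a column of $P'$.
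\begin{enumerate}
\item If both matrices are symmetric, the conclusion of Theorem \ref{thm:ident}\textnormal{(ii)} holds.
\item If all depths are at most $\rho$, the conclusion of Theorem \ref{thm:ident}\textnormal{(iii)} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\delta_k\le\rho$, write $p'_{l(k)}=q_kp_k$ with a nonzero polynomial $q_k$. The map $k\mapsto l(k)$ is injective by Lemma \ref{lem:col}(v). For observed $i$ we get $\deg p'_{l(i)}\ge d-1$. By \eqref{eq:deg}, this forces $d'=d$ and $l(i)\le m$. The leading terms then give $l(i)=i$ and $q_i=1$. In particular, Lemma \ref{lem:col} applies to $\Theta'$ too. After relabeling the hidden indices of $\Theta'$, we have
\begin{equation}\label{eq:q}
p_i'=p_i\quad(i\le m),\qquad p'_k=q_kp_k,\ \ \deg q_k<\delta_k\quad(1\le\delta_k\le\rho),
\end{equation}
because the hidden columns of $P'$ have degree at most $d-2$.

(i) By \eqref{eq:P} and $PC^\top=P'C^\top$,
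\[
(\chi-\chi')I_m=P\Theta C^\top-P'\Theta'C^\top.
\]
As $\Theta$ is symmetric, $P\Theta C^\top$ involves only the $p_k$ with $\delta_k\le1$. By \eqref{eq:q}, each of these is a constant multiple of $p_k'$. The right-hand side therefore equals $P'W$ for a constant $W$, and Lemma \ref{lem:col}(ii) gives $\chi'=\chi$.

It follows from \eqref{eq:P} that $C(\Theta')^jC^\top=C\Theta^jC^\top$ for all $j$. So the families $\Theta^je_i$ and $(\Theta')^je_i$, with $j\ge0$ and $i\le m$, have the same inner products. The first family spans $\R^d$ by Lemma \ref{lem:col}(i). Hence there is an orthogonal $N$ with $N(\Theta')^je_i=\Theta^je_i$. It fixes $e_1,\dots,e_m$ and satisfies $\Theta'=N^\top\Theta N$. Consequently $P'=PN$.

We show by induction on the depth that $Ne_k=\pm e_k$ for $\delta_k\le\rho$. Suppose that this is known for all depths below $\delta_k$. By orthogonality, $x=Ne_k$ has $x_j=0$ whenever $\delta_j<\delta_k$. Also $Px=p_k'=q_kp_k$. By Lemma \ref{lem:col}(iv), the unit vector $x$ is a multiple of $e_k$.

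(ii) Define $N$ by $Ne_k=q_k(-\Theta)e_k$ for all $k$. Lemma \ref{lem:col}(iii) gives $CN=C$ and $P'=PN$. The matrix $N$ is invertible by Lemma \ref{lem:col}(i) for $\Theta'$. By \eqref{eq:P},
\[
\chi'C=PN(sI+\Theta')=\chi C+P(N\Theta'-\Theta N).
\]
Multiplying by $C^\top$ and using Lemma \ref{lem:col}(ii), we get $\chi'=\chi$. Then $N\Theta'=\Theta N$ by Lemma \ref{lem:col}(i).
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\Theta$ be symmetric and satisfy parts \textnormal{(ii)} and \textnormal{(iii)} of Assumption \ref{ass:main} at every $k$. Let a dot denote the derivative at $\Theta$ in a symmetric direction $E$. If every $\dot p_k$ is zero or parallel to $p_k$, then $E=0$.
\end{lemma}
\begin{proof}
Write $\dot p_k=q_kp_k$ with polynomials $q_k$. Since $\deg\dot p_k\le d-2$, we have $q_k=0$ for observed $k$ and $\deg q_k<\delta_k$ for hidden $k$. Put $Ne_k=q_k(-\Theta)e_k$. Then $\dot P=PN$, $CN=0$ and $NC^\top=0$. Differentiating the first identity in \eqref{eq:P} gives
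\[
\dot\chi\,C=PN(sI+\Theta)+PE=P(N\Theta-\Theta N+E).
\]
By parts (ii) and (i) of Lemma \ref{lem:col}, $\dot\chi=0$ and $E=\Theta N-N\Theta$.

As $E$ is symmetric, $N+N^\top$ commutes with $\Theta$. Therefore $C\Theta^j(N+N^\top)=0$ for all $j$, and $N$ is antisymmetric by Lemma \ref{lem:col}(i). Suppose that $Ne_j=0$ whenever $\delta_j<\delta_k$. Then $(Ne_k)_j=0$ for these $j$, so $Ne_k$ is a multiple of $e_k$ by Lemma \ref{lem:col}(iv). By antisymmetry it is zero. Induction on the depth gives $N=0$, and hence $E=0$.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $\G$ be connected, with every hidden vertex doubly linked. Let $M$ be the symmetric matrix with indeterminates $x_v$ on the diagonal, indeterminates $x_{uv}$ on the edges of $\G$, and zeros elsewhere. For each $k$, the polynomials $A_i=(\adj M)_{ik}$, $i\le m$, have no nonconstant common factor.
\end{lemma}
\begin{proof}
Suppose that $f$ is such a factor. The $A_i$ are homogeneous and not all zero, so $f$ is homogeneous. By \emph{restricting to a path} we mean setting the variables of all edges outside the path to zero. Let $x(\Pi)$ be the product of the edge variables of a path $\Pi$, and let $M[S]$ be the principal submatrix on $S$.

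Choose paths $\Pi_i$ and $\Pi_j$ from $k$ to distinct observed vertices $i$ and $j$ that share only $k$. If $k$ is observed, take $i=k$ and let $\Pi_i$ be trivial. Restricted to the path $\Pi=\Pi_i\cup\Pi_j$, the matrix $M$ is tridiagonal on $\Pi$ and diagonal elsewhere. Then $A_i$ and $A_j$ become
\[
\pm x(\Pi_i)\det M[\Pi_j\setminus\{k\}]\prod_{v\notin\Pi}x_v
\quad\text{and}\quad
\pm x(\Pi_j)\det M[\Pi_i\setminus\{k\}]\prod_{v\notin\Pi}x_v.
\]
The two determinants involve disjoint sets of variables, and so do the two edge products. Neither determinant is divisible by an edge variable. Hence the greatest common divisor is $\prod_{v\notin\Pi}x_v$. The restriction of $f$ is nonzero, has positive degree and divides this product. It follows that $f$ contains a monomial $\prod_{v\in S}x_v$, where $S$ is nonempty and $k\notin S$.

Fix $v\in S$. Add to $\G$ a vertex $*$ adjacent to all observed vertices. By the hypotheses, the new graph stays connected after any one vertex is removed. By Menger's theorem, there are paths from $v$ to $k$ and from $v$ to $*$ that share only $v$. Joining them and deleting $*$ gives a path $\Gamma$ in $\G$ from $k$ through $v$ to an observed vertex $l$.

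Restricted to $\Gamma$, the polynomial $A_l$ becomes $\pm x(\Gamma)\prod_{u\notin\Gamma}x_u$. This is nonzero and does not involve $x_v$. But the restriction of its factor $f$ still contains the monomial $\prod_{u\in S}x_u$, which does involve $x_v$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:D}
Let Assumption \ref{ass:est} hold.
\begin{enumerate}
\item We have $D(\Phi,w(\Theta))=0$.
\item If $w=(w_1,\dots,w_n)$ with $n\le d$ and $D(\Phi,w)=0$, then each $p_k$ is parallel to some $w_j$. In particular, $n=d$.
\item The map $\Theta'\mapsto D(\Phi,w(\Theta'))$ is differentiable at $\Theta$, and its derivative $L_2$ is injective on symmetric matrices.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta_k$ be the convolution of $\xi_k$ with the exponentially decaying kernel whose Laplace transform is $1/\chi$. These processes are independent, stationary and integrable. They satisfy $\chi(\partial)\zeta_k=\xi_k$ and $CU=\sum_kp_k(\partial)\zeta_k$. Consequently
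\begin{equation}\label{eq:factor}
\Phi(a)=e^{\mathrm i\ell(a)}\prod_{k=1}^d\Phi_k(a),\qquad
\Phi_k(a)=\E\exp\Big(\mathrm i\int\zeta_k(u)\,(a^\top p_k)(-\partial)\phi(u)\,du\Big),
\end{equation}
where $\ell$ is linear. Each $\Phi_k$ is continuously differentiable and depends on $a$ only through $a^\top p_k$. Near zero, write $\Psi=\log\Phi$ and $\Psi_k=\log\Phi_k$.

(i) Adding $k$ to $S$, or removing it, changes the parity of $|S|$ and leaves the corresponding value of $\Phi_k$ unchanged. So $\Phi_k$ contributes equally to both products. The same holds for $e^{\mathrm i\ell}$, since differences of order $d\ge2$ annihilate $\ell$.

(ii) Taking logarithms gives
\begin{equation}\label{eq:logD}
\Delta_{q_1w_1^\perp}\cdots\Delta_{q_nw_n^\perp}\Psi(a)=0
\end{equation}
for all small $a$ and $q$. Suppose that $p_k$ is parallel to no $w_j$. By Lemma \ref{lem:col}(v), we can apply Lemma \ref{lem:diff}(i) to $p_k$ and the list consisting of $w_1,\dots,w_n$ and the $p_l$, $l\ne k$. Multiply the resulting vectors by $\chi$ and call them $a_1,\dots,a_{n+d-1}$. Then $a_j^\top p_k=\chi\pi$. The multipliers $q_j$ have degree at most $d+(2d-2)^2\le J-\bar d$, so we may use the steps $ta_1,\dots,ta_n$ in \eqref{eq:logD}.

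Apply also the remaining differences $\Delta_{ta_j}$, $j>n$. This removes $\ell$ and every $\Psi_l$ with $l\ne k$. At $a=xa_1$ we are left with $\Delta_t^{n+d-1}\psi(x)=0$, where $\psi$ is the logarithm of the characteristic function of $\xi_k(\pi(-\partial)\phi)$. By Lemma \ref{lem:diff}(ii), this contradicts Assumption \ref{ass:est}(ii). Finally, $n=d$ because no two of the $p_k$ are parallel.

(iii) Differentiability holds because $\Phi$ is continuously differentiable and $w(\cdot)$ is smooth near $\Theta$. Suppose that $L_2E=0$. Put $w=w(\Theta)$, $h_k=q_kw_k^\perp$ and $\dot h_k=q_k\dot w_k^\perp$. The two products in $D$ agree at $\Theta$, so their logarithmic derivatives agree for small $a$ and $q$. That is,
\[
\sum_{k=1}^d\Big(\prod_{l\ne k}\Delta_{h_l}\Big)\nabla_{\dot h_k}\Psi(a+h_k)=0,
\]
where $\nabla$ denotes a directional derivative. Each $\Psi_l$ is invariant under translation by $h_l$. So in the $k$th summand only $\Psi_k$ survives, and that summand is invariant under translation by $h_k$. Fix $k$ and apply $\prod_{l\ne k}\Delta_{h_l}$ once more. All other summands disappear, leaving
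\[
\Big(\prod_{l\ne k}\Delta_{h_l}^2\Big)\nabla_{\dot h_k}\Psi_k(a)=0.
\]

Suppose that $\dot w_k$ is nonzero and not parallel to $p_k$. Apply Lemma \ref{lem:diff}(i) to $p_k$ and the list $w_1,\dots,w_d$ with $w_k$ replaced by $\dot w_k$, and multiply by $\chi$ as before. We may choose $q$ so that $h_l=ta_l$ for $l\neq k$ and $\dot h_k=ta_k$. At $a=xa_k$ we get $\Delta_t^{2d-2}\frac{d\psi}{dx}(x)=0$, which again contradicts Assumption \ref{ass:est}(ii). Hence every $\dot w_k$, and therefore every $\dot p_k$, is zero or parallel to $p_k$. Lemma \ref{lem:lin} gives $E=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ident}}
\begin{proof}
In the sense of distributions on $(0,\infty)$, equation \eqref{eq:model} reads $(\partial I+\Theta)r=\Theta b+\xi$. Applying $P(\partial)$ gives
\[
\chi(\partial)y=P(0)\Theta b+\sum_{l=1}^dp_l(\partial)\xi_l.
\]
The initial value does not appear here, and the same formula holds for the second model. For $a\in\R[s]^m$ and $\phi\in C_c^\infty(\mathcal I)$, apply $(\chi\chi'a^\top)(\partial)$ to $y$ and to $y'$, and test against $\phi$. The two resulting variables have the same law. By independence, on any finite-dimensional space of vectors $a$ we have, near zero,
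\begin{equation}\label{eq:functional}
\sum_{l=1}^d\log\E e^{\mathrm i\xi_l((\chi'a^\top p_l)(-\partial)\phi)}
-\sum_{l=1}^{d'}\log\E e^{\mathrm i\xi'_l((\chi a^\top p'_l)(-\partial)\phi)}=\ell(a),
\end{equation}
where $\ell$ is linear.

Let $k$ be an index at which Assumption \ref{ass:main} is imposed, and suppose that $p_k$ is parallel to no column of $P'$. By Lemma \ref{lem:col}(v), it is parallel to no other column of $P$ either. Let $w_1,\dots,w_n$ list the nonzero columns of $P'$ and the other nonzero columns of $P$. Observed columns are nonzero, so $n\ge2m-1\ge3$. Take $a_1,\dots,a_n$ and $\pi$ from Lemma \ref{lem:diff}(i). By Assumption \ref{ass:main}(i), we can choose $\phi$ so that $\xi_k((\chi'\pi)(-\partial)\phi)$ is not Gaussian. Let $\psi$ be the logarithm of its characteristic function.

Apply $\Delta_{ta_1}\cdots\Delta_{ta_n}$ to \eqref{eq:functional} at $a=xa_1$. The term belonging to $w_j$ is invariant under translation by $ta_j$, so it disappears. The right-hand side disappears too, as would any quadratic polynomial. What remains is $\Delta_t^n\psi(x)=0$ for all small $x,t$. This contradicts Lemma \ref{lem:diff}(ii).

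Thus each such $p_k$ is parallel to a column of $P'$. Items (ii) and (iii) now follow from Lemma \ref{lem:rigid}. Item (i) is item (ii) with $\rho=d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}
\begin{proof}
If all edge entries are positive, then $C\Theta^{\delta_k}e_k\ne0$, since its entries are sums of products along shortest paths. This vector is polynomial in $\Theta$. So Assumption \ref{ass:main}(iii) holds almost everywhere on $\mathcal P_\G$, and in particular all $p_k$ are almost everywhere nonzero.

\textbf{Proof of item (i):} The substitution $x_v=\Theta_{vv}+s$, $x_{uv}=\Theta_{uv}$ is an invertible change of variables in the polynomial ring with $s$ adjoined. By Lemma \ref{lem:graph}, the entries of $p_k$ therefore have no common factor in $\R[\Theta,s]$, where $\Theta$ stands for the free entries. By Gauss's lemma they are coprime in $\R(\Theta)[s]$. Clearing denominators in a B\'ezout identity gives
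\[
u(\Theta,s)^\top p_k(s)=h(\Theta)
\]
for a polynomial vector $u$ and a nonzero polynomial $h$. Outside the null set $\{h=0\}$, the vector $p_k$ has no complex zero.

\textbf{Proof of item (ii):} By Menger's theorem, some other vertex $c$ meets every path from the given vertex to the observed ones. Let $S$ be the component of $\G\setminus\{c\}$ containing the given vertex. It consists of hidden vertices. By hypothesis, either $c$ is hidden or $|S|\ge2$, so $S\cup\{c\}$ contains two hidden vertices $k$ and $l$. The columns of \eqref{eq:P} indexed by $S$ read
\[
P_S(s)(sI+\Theta_{SS})+p_c(s)\Theta_{cS}=0.
\]
Hence $p_l=gp_k$ for a nonzero rational function $g$.

Replacing $\Theta$ by $\Theta+\tau I$ replaces $g(s)$ by $g(s+\tau)$. A nonconstant rational function has at most one even translate, since otherwise it would be periodic. By Fubini's theorem, for almost every $\Theta$ the function $g$ is constant or not even. In both cases it takes only finitely many real values on $\mathrm i\R\cup\{\infty\}$, because $\overline{g(\mathrm i\omega)}=g(-\mathrm i\omega)$. We may also assume that $\Theta_{kk}\ne\Theta_{ll}$.

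Let $N$ be the rotation by $\alpha\in(0,\pi/2)$ in the plane of $e_k$ and $e_l$. Put $\Theta'=N^\top\Theta N$, $b'=b$ and $\sigma'=\sigma$. Then $\chi'=\chi$ and $P'=PN$. So $p_j=f_jp_j'$ for all $j$, where
\[
f_k=\frac1{\cos\alpha+g\sin\alpha},\qquad f_l=\frac1{\cos\alpha-g^{-1}\sin\alpha},
\]
and $f_j=1$ otherwise. For all but finitely many $\alpha$, these functions have no pole on $\mathrm i\R\cup\{\infty\}$. Then $f_j$ is the two-sided Laplace transform of a real measure $\kappa_j$, consisting of a possible atom at zero and an exponentially decaying density. Define
\[
X_j'(t)=\int_\R\big(X_j(t-u)-X_j(-u)\big)\,\kappa_j(du).
\]
This noise is regular and has independent components. The process $CU$ is the sum of the convolutions of the $\xi_j$ with the kernels whose transforms are $p_j/\chi$. All kernels decay exponentially and the paths of $X$ grow at most linearly, so the convolutions are associative. Hence $CU'=CU$.

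Write $f_j=A/B$ with nonzero polynomials $A,B$. Then $B(\partial)\xi_j'=A(\partial)\xi_j$. If Assumption \ref{ass:main}(i) fails for $\xi_j'$ with some polynomial, it fails for $\xi_j$ with $A$ times that polynomial. Finally, $\Theta'_{kk}$ is a nonconstant analytic function of $\alpha$, and equivalence classes are finite. We therefore obtain uncountably many classes.

\textbf{Proof of item (iii):} In a 2-connected graph, Menger's theorem shows that any vertex is doubly linked to any two others. If instead $c$ is a cut vertex, let $S$ be a smallest component of $\G\setminus\{c\}$. As $d\ge4$, at least two vertices lie outside $S\cup\{c\}$. Observe two of them. A vertex of $S$ is then neither doubly linked nor adjacent to an observed vertex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}
\begin{proof}
We first show that, for some $c_0>0$,
\begin{equation}\label{eq:lower}
\Vert D(\Phi,w(\Theta'))\Vert\ge c_0\min\{1,\dist(\Theta',[\Theta])\},\qquad\Theta'\in\mathcal K_d.
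\end{equation}
Near $[\Theta]$ this follows from parts (i) and (iii) of Lemma \ref{lem:D}. It remains to show that any sequence $\Theta_j\in\mathcal K_d$ along which the left-hand side tends to zero has a subsequence converging to a point of $[\Theta]$.

Pass to a subsequence along which $w(\Theta_j)\to w$. Then $D(\Phi,w)=0$. By Lemma \ref{lem:D}(ii), the $w_k$ are polynomial multiples of the $p_k$ in some order. The $w_k$ with $k>2$ have degree at most $d-2$, so $w_1,w_2$ are constant multiples of $p_1,p_2$ in some order. For $i=1,2$, the coefficient of $s^{d-1}$ in $w_i(\Theta_j)$ is $e_i/\Vert p_i(\Theta_j)\Vert$. It follows that $p_i(\Theta_j)\to p_i$.

The coefficient of $s^{d-2}$ in the $i$th entry of $p_i(\Theta_j)$ is $\tr\Theta_j-(\Theta_j)_{ii}$. By positive definiteness, the sum of these two coefficients is at least $\tr\Theta_j$. Thus the sequence is bounded, and a further subsequence converges to a symmetric $\Theta'$ with $p_1'=p_1$. By Lemma \ref{lem:col}(i), no column of $P'$ vanishes, so $w=w(\Theta')$. Lemma \ref{lem:rigid}(i) gives $\Theta'\in[\Theta]$. This proves \eqref{eq:lower}.

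Next, all factors in $D(\hat\Phi_T,w)$ and $D(\Phi,w)$ have modulus at most one, and for fixed $q$ their arguments are translates of $a$. Telescoping the products and integrating first in $a$ gives
\begin{equation}\label{eq:upper}
\Vert D(\hat\Phi_T,w)-D(\Phi,w)\Vert\le K_0\eta_T,
\end{equation}
uniformly in $n\le\bar d$ and $w$.

\textbf{Proof of item (i):} By \eqref{eq:lower} and \eqref{eq:upper}, every $\Theta'\in\mathcal K_d$ with $M_T(\Theta')\le M_T(\Theta)$ satisfies
\[
c_0\min\{1,\dist(\Theta',[\Theta])\}\le2K_0\eta_T.
\]
For small $\eta_T$, these matrices lie in a compact subset of $\mathcal K_d$. So a minimizer exists and obeys the stated bound.

We have $r_t=b+U_t+e^{-\Theta t}(r_0-b-U_0)$. The last term changes $\hat\Phi_T$ by $O(1/T)$ almost surely, uniformly on $\mathcal A$. By the ergodic theorem, $\hat\Phi_T(a)\to\Phi(a)$ almost surely for each $a$. Fubini's theorem and dominated convergence give $\eta_T\to0$ almost surely.

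\textbf{Proof of item (ii):} For $n<d$, Lemma \ref{lem:D}(ii) and compactness of the unit spheres give $\inf_w\Vert D(\Phi,w)\Vert>0$. By \eqref{eq:upper}, the criterion defining $\hat d_T$ is eventually bounded away from zero at such $n$. At $n=d$ it is at most $K_0\eta_T+d\varepsilon_T$. At $n>d$ it is at least $(d+1)\varepsilon_T$. The claim follows.

\textbf{Proof of item (iii):} By Skorokhod's representation along any sequence of times, we may assume that $Z_T=l(T)(\hat\Phi_T-\Phi)\to Z$ almost surely. For any convergent symmetric matrices $E_T\to E$, put $w^T=w(\Theta+E_T/l(T))$. By Lemma \ref{lem:D}, $l(T)D(\Phi,w^T)\to L_2E$.

The difference $l(T)\big(D(\hat\Phi_T,w^T)-D(\Phi,w^T)\big)$ telescopes into translates of $Z_T$ multiplied by bounded factors that converge in measure. Translation is continuous in $L^2$. So this difference converges in $L^2$ to $L_1Z$, where $L_1Z$ is obtained from $D(\Phi,w(\Theta))$ by replacing one factor $\Phi$ at a time by $Z$ and summing. Altogether,
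\[
l(T)\,M_T\big(\Theta+E_T/l(T)\big)\to\Vert L_1Z+L_2E\Vert.
\]
By item (i), the matrices $l(T)(\hat\Theta_T-\Theta)$ are bounded. Comparison with constant sequences $E_T=E$ shows that each of their limit points minimizes $E\mapsto\Vert L_1Z+L_2E\Vert$. As $L_2$ is injective, the minimizer is unique and equals $LZ$, where
\begin{equation}\label{eq:L}
L=-(L_2^*L_2)^{-1}L_2^*L_1.
\end{equation}
The adjoint is taken with respect to the real inner products.

\textbf{Proof of item (iv):} As in item (i), we may work with the stationary solution. The variables
\[
W_n=\int_n^{n+1}\big(e^{\mathrm iY_t(\cdot)}-\Phi\big)\,dt\in L^2(\mathcal A)
\]
are bounded and centered. Each is the same function of the i.i.d.\ unit blocks of increments of $X$ up to time $n+2$. Let $W_0^{(j)}$ be obtained from $W_0$ by replacing the increments before time $-j$ with an independent copy. This changes $U_t$, $0\le t\le2$, by $O(e^{-\lambda j})$ in $L^1$, where $\lambda$ is the smallest eigenvalue of $\Theta$. Since $|e^{\mathrm iu}-e^{\mathrm iv}|^2\le2|u-v|$, we get
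\[
\sum_j\big(\E\Vert W_0-W_0^{(j)}\Vert^2\big)^{1/2}<\infty.
\]
For centered, square-integrable, Hilbert-space-valued functions of an i.i.d.\ sequence, this condition implies that $n^{-1/2}\sum_{j<n}W_j$ converges in law to a centered Gaussian element \cite[Theorem 1]{HKR}. The fractional part of $T$ contributes $O(T^{-1/2})$, which completes the proof.
\end{proof}

\end{document}
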